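# Bounding Regression Regret-Matching with a Single Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Waugh, Morrill, Bagnell and Bowling that regret-matching tolerates errors in its cumulative regrets. The squared norm of the positive regret equals an integral along the path that the regrets follow, and one estimate of the integrand proves the theorem. The argument needs no smoothness lemma, approximate Blackwell condition or recursion of inequalities.

The resulting bound is asymptotically exact, constants included. The example that shows this also identifies the corrections that the original statement requires. We derive the guarantees for extensive-form games as well, assuming no earlier result.

## Introduction

Regret-matching (Hart and Mas-Colell 2000) is the learning rule inside counterfactual regret minimization (Zinkevich et al. 2008), a standard method for solving imperfect-information games. It stores a number for each action at each decision point. In games as large as poker, such a table may not fit in memory.

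Waugh et al. (2015) replace the table with a regressor. Their main result, Theorem 2 of that paper, bounds the learner's regret by the regressor's error. Morrill (2016) revised the bound, and Brown et al. (2019) used his version to analyze Deep CFR. It has since been sharpened and extended to other learning rules (D'Orazio, Morrill, and Wright 2019; D'Orazio et al. 2020; Morrill et al. 2021).

The established analysis pays separately for two discrepancies. The learner's estimate differs from the true regret, which is handled by an approximate form of Blackwell's condition. The true regret also moves during a round, which is handled by a smoothness inequality. A recursion then combines the two.

Here we treat them as one discrepancy: the distance from the estimate to a point moving along the path of true regrets. The proof becomes one identity and one estimate. We state the results and compare them with earlier work in the body, and give every proof in the appendix.

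## Regression Regret-Matching

A learner has a set $A$ of $N$ **actions**. In round $t=1,\dots,T$ it picks a distribution $x^t$ over $A$ and is then shown a reward vector $u^t\in\mathbb R^A$. With $e$ the all-ones vector, its **immediate regret** and **cumulative regret** are

$$r^t=u^t-(x^t\cdot u^t)e,\qquad R^t=r^1+\dots+r^t,\qquad R^0=0.$$

Its **external regret** is $R^{\mathrm{ext}}=\max_a R^T(a)$. We write $z_+$ for the coordinatewise positive part of $z$.

**Definition 1** (Regression regret-matching). *Given an estimate $\tilde R^{t-1}$ of $R^{t-1}$, with $\tilde R^0=0$, play $x^t\propto\tilde R^{t-1}_+$. If this vector is zero, play any distribution.*

As in the original theorem, only the accuracy of the estimates matters. We assume nothing about how they are produced.

**Theorem 1.** *If $\|r^t\|_2^2\le G$ and $\|R^{t-1}-\tilde R^{t-1}\|_2\le\epsilon$ in every round, then regression regret-matching satisfies*

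$$R^{\mathrm{ext}}\le\sqrt{TG+2T\sqrt G\,\epsilon}.$$

The proof opens the appendix. It rests on the identity

$$\|R^T_+\|_2^2=2\sum_{t=1}^T\int_0^1\Big[(R^{t-1}+sr^t)_+-\tilde R^{t-1}_+\Big]\cdot r^t\,ds.\tag{1}$$

In words, $\frac12\|R^T_+\|_2^2$ is the integral of $z_+$ along the polygon $R^0,R^1,\dots,R^T$. The sum $\sum_t\tilde R^{t-1}_+\cdot r^t$ is a Riemann sum for this integral with slightly misplaced sample points, and the learner's rule makes that sum zero. So the integral is no larger than the error of the Riemann sum.

The bound can also be expressed through the range of the rewards.

**Corollary 1.** *Suppose the entries of each $u^t$ lie in an interval of length $\sqrt L$.*

*(a) If every estimate has $l_2$ error at most $\epsilon$, then*

$$R^{\mathrm{ext}}\le B\equiv\sqrt{T(N-1)L+2T\sqrt{(N-1)L}\,\epsilon}\;\le\;\sqrt{TNL}+\sqrt T\,\epsilon.$$

*In particular, $R^{\mathrm{ext}}\le\sqrt{TNL}+2T\sqrt L\,\epsilon$ when $L\ge1/4$.*

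*(b) For arbitrary estimates,*

$$R^{\mathrm{ext}}\le\sqrt{T(N-1)L+2\sqrt L\sum_{t=1}^T\|R^{t-1}_+-\tilde R^{t-1}_+\|_1}.$$

Part (b) recovers the bound of D'Orazio et al. (2020, Theorem 2.5 with $p=2$) for this algorithm. Part (a) cannot be improved asymptotically, so the short proof loses nothing.

**Theorem 2.** *Let $N\ge2$, $L>0$ and $\epsilon\ge0$, and let $x^1$ be uniform. There is an infinite sequence of rewards in $[0,\sqrt L]^N$, with estimates of $l_2$ error at most $\epsilon$, on which $R^{\mathrm{ext}}/B\to1$ as $T\to\infty$.*

### Relationship to the Original Statement

Theorem 1 is the bound at which the appendix of Waugh et al. (2015) arrives. Two points in their formulation need correction, and Theorem 2 settles both.

The first concerns scale. They introduce $L$ through $\|u^t\|_\infty\le L^2$, and $G$ as a bound on $\|u^t\|_2^2$. Their proof, however, uses $\|r^t\|_2^2\le G\le NL$, and our hypotheses follow that usage. With the literal definitions, the claim fails even for $\epsilon=0$. Adding a constant to all rewards changes no regret, so two actions with rewards in $[-1,1]$ can force regret asymptotic to $2\sqrt T$. The literal bound is $\sqrt{2T}$.

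The second concerns the error term. Their bound in terms of $L$ can be found rendered in two ways.

- **As the sum $\sqrt{TNL}+2T\sqrt L\epsilon$.** This is proved in Corollary 1(a). Some normalization such as $L\ge1/4$ is unavoidable. For $L=\epsilon=1$ and large $T$, Theorem 2 gives regret above $\sqrt{TN}$. Multiplying rewards and estimates by $\lambda$ scales the regret and the first term by $\lambda$, but the second term by $\lambda^2$. The bound therefore fails for small $\lambda$.
- **As the single radical $\sqrt{TNL+2T\sqrt L\epsilon}$.** This holds for $l_1$ error by Corollary 1(b), and for $l_2$ error when $N\le2$ by Corollary 1(a). For $l_2$ error and any $N\ge3$, it is false once $\epsilon$ is large enough. For example, when $N=5$ and $L=\epsilon=1$ it claims $\sqrt{7T}$, while the regret can be asymptotic to $\sqrt{8T}$. Its sharp replacement is $B$.

### Relationship to Earlier Proofs

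Waugh et al. (2015) adapt the potential argument of Cesa-Bianchi and Lugosi (2006). To control the violation of Blackwell's condition, they rescale $\tilde R_+$ to the $l_1$ norm of $R_+$ and argue that this does not increase the Euclidean distance between them. That step can fail: for $R=(4,0)$ and $\tilde R=(4,1)$, the distance grows from $1$ to $4\sqrt2/5$.

The simplest correct proof we know is that of D'Orazio, Morrill, and Wright (2019), which builds on Gordon (2005) and Greenwald, Li, and Marks (2006). With its generality removed, it bounds $\|R^T_+\|_2^2$ in four steps:

1. Invoke the smoothness inequality $\|(R+r)_+\|_2^2\le\|R_+\|_2^2+2R_+\cdot r+\|r\|_2^2$.
2. Prove an approximate Blackwell condition, bounding $R_+\cdot r$ through $R_+-\tilde R_+$.
3. Combine these into a recursive inequality and iterate it.
4. Pass from $R_+-\tilde R_+$ to $R-\tilde R$, to match the original hypothesis.

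The textbook proof of step 1 integrates the gradient along a segment and compares it with the gradient at the segment's start. We compare it with the gradient *at the estimate* instead. With that change, the calculation that used to prove step 1 alone proves the whole theorem, and the quantity $R_+\cdot r$ never appears. The earlier argument is not long once specialized, so the saving is in the number of separate ideas more than in pages.

The ingredients are known. The quadratic function and the orthogonality behind (1) come from Blackwell (1956) and Hart and Mas-Colell (2000). D'Orazio, Morrill, and Wright already subtract the unscaled vector $\tilde R_+$ in step 2. Hart and Mas-Colell (2003) study regret-matching in continuous time. Sorin (2009) and Kwon and Mertikopoulos (2014) obtain discrete-time regret bounds by interpolating between rounds and comparing with a continuous-time learner. Our contribution is to place the estimate inside the integral, and to show that the resulting constants are exact.

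## Extensive-form Games

Consider a finite **two-player zero-sum extensive-form game**. Its **histories** form a tree, in which $ha$ is the child of $h$ reached by action $a$. At each internal history, either chance or a player moves. A leaf $z$ pays $u_1(z)=-u_2(z)$. The histories at which player $i$ moves are partitioned into **information sets** $I\in\mathcal I_i$, and a **strategy** $\sigma_i$ gives an action distribution $\sigma_i(\cdot|I)$ at each of them.

Under a profile $\sigma=(\sigma_1,\sigma_2)$, the probability of reaching $h$ factors as $\pi^\sigma(h)=\pi_i^\sigma(h)\pi_{-i}^\sigma(h)$. The first factor collects player $i$'s moves, and the second collects all others. Let $v_i^\sigma(h)$ be player $i$'s expected utility when play starts at $h$, and let $u_i(\sigma)$ be its value at the root. A profile is an **$\varepsilon$-Nash equilibrium** if no unilateral change of strategy gains more than $\varepsilon$.

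As usual, we assume **perfect recall**: all histories in $I\in\mathcal I_i$ share the same sequence of player $i$'s earlier information sets and actions. Then $\pi_i^\sigma$ has a common value $\pi_i^\sigma(I)$ on $I$. Moreover,

$$\sum_{h\in I}\pi_{-i}^\sigma(h)\le1,\tag{2}$$

because the terms are probabilities of disjoint events when player $i$ deterministically follows that shared sequence.

## Counterfactual Regret Minimization

Let $\sigma^1,\dots,\sigma^T$ be profiles, and abbreviate the superscript $\sigma^t$ to $t$. The **counterfactual utility** and **counterfactual regret** of action $a$ at $I\in\mathcal I_i$ are

$$u_i^t(a|I)=\sum_{h\in I}\pi_{-i}^t(h)\,v_i^t(ha),\qquad r_i^t(a|I)=u_i^t(a|I)-\sum_b\sigma_i^t(b|I)\,u_i^t(b|I).$$

Each information set is thus an instance of the earlier learning problem, with cumulative regret $R_i^T(a|I)=\sum_{t\le T}r_i^t(a|I)$. In the game as a whole, player $i$ has external regret

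$$R_i^{\mathrm{ext}}=\max_{\sigma_i'}\sum_{t=1}^T\big(u_i(\sigma_i',\sigma_{-i}^t)-u_i(\sigma^t)\big).$$

The **average strategy** is $\bar\sigma_i(a|I)\propto\sum_t\pi_i^t(I)\sigma_i^t(a|I)$, chosen arbitrarily where all these weights vanish. The next result links the local problems to the game. We reprove it in the appendix for completeness.

**Theorem 3** (from Zinkevich et al. (2008)). *For any sequence of profiles,*

$$R_i^{\mathrm{ext}}\le\sum_{I\in\mathcal I_i}\max_aR_i^T(a|I)_+,$$

*and $(\bar\sigma_1,\bar\sigma_2)$ is an $(R_1^{\mathrm{ext}}+R_2^{\mathrm{ext}})/T$-Nash equilibrium.*

## Regression CFR

**Regression CFR** (RCFR) applies Definition 1 at every information set, with the counterfactual utilities as rewards. The following is Theorem 5 of Waugh et al. (2015), with the corrections described above.

**Theorem 4.** *Suppose player $i$'s utilities lie in an interval of length $\sqrt L$, each information set has at most $N$ actions, and every estimate at every information set has $l_2$ error at most $\epsilon$. Then RCFR satisfies $R_i^{\mathrm{ext}}\le|\mathcal I_i|B$. If $L\ge1/4$, it also satisfies $R_i^{\mathrm{ext}}\le|\mathcal I_i|\sqrt{TNL}+2T\sqrt L\,\epsilon$.*

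If both players' errors in round $t$ are $o(t)$, we may take $\epsilon=o(T)$, so $B=o(T)$. By Theorem 3, the average strategies in self-play then form an $o(1)$-Nash equilibrium.

## Future Work

Theorem 2 shows that a better guarantee must use more than the size of the error. Its estimates alternate between too low and too high, in step with the rewards. It would be useful to know which least-squares regressors rule this out. Identity (1) is a natural starting point, since it is exact and retains the signs of the errors.

## Appendix

### The Main Theorem

*Proof of Theorem 1.* The vector $\tilde R^{t-1}_+$ is a multiple of $x^t$, possibly zero, and $x^t\cdot r^t=0$. Hence $\tilde R^{t-1}_+\cdot r^t=0$.

Integrate $2z_+$, the gradient of $\|z_+\|_2^2$, along the polygon $0=R^0,R^1,\dots,R^T$, and subtract these zeros:

$$\begin{aligned}
\|R^T_+\|_2^2&=2\sum_{t=1}^T\int_0^1\Big[(R^{t-1}+sr^t)_+-\tilde R^{t-1}_+\Big]\cdot r^t\,ds\\
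&\le2T\int_0^1(\epsilon+s\sqrt G)\sqrt G\,ds\;=\;TG+2T\sqrt G\,\epsilon.
\end{aligned}$$

The inequality is Cauchy–Schwarz: taking positive parts does not increase distances, so the bracket has norm at most $\|R^{t-1}-\tilde R^{t-1}+sr^t\|_2\le\epsilon+s\sqrt G$. Finally, $R^{\mathrm{ext}}\le\|R^T_+\|_2$. $\square$

### Bounded Rewards

*Proof of Corollary 1.* The function $\mu\mapsto\sum_a(u^t(a)-\mu)^2$ is convex. At the smallest and largest entries of $u^t$ it is at most $(N-1)L$, since one term vanishes. The number $x^t\cdot u^t$ lies between those entries. Thus $\|r^t\|_2^2\le(N-1)L$, and also $\|r^t\|_\infty\le\sqrt L$.

For (a), apply Theorem 1 with $G=(N-1)L$. The remaining inequalities follow from $G+2\sqrt G\epsilon\le(\sqrt G+\epsilon)^2$ and, when $L\ge1/4$, from $\sqrt T\le2T\sqrt L$.

For (b), coordinate $a$ of the bracket in (1) has absolute value at most $|R^{t-1}_+(a)-\tilde R^{t-1}_+(a)|+s|r^t(a)|$. The integrand is therefore at most $\sqrt L\,\|R^{t-1}_+-\tilde R^{t-1}_+\|_1+s(N-1)L$. Integrating gives the claim. $\square$

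### Exactness of the Constants

*Proof of Theorem 2.* By scaling rewards, estimates and $\epsilon$ together, assume $L=1$. Let $n=N-1$ and $m=\epsilon/\sqrt n$. Write $[M,y]$ for the vector with first entry $M$ and all other entries $y$. When the true regret is $[M,y]$, both $[M,y-m]$ and $[M,y+m]$ are permitted estimates.

Give reward $[1,0]$ in the first round, so that $R^1=[n/N,-1/N]$.

Whenever the regret is $[M,y]$ with $M>0$ and $y\le m$, the estimate $[M,y-m]$ makes the learner play the first action. For any $c\in[0,1]$, the reward $[0,c]$ then moves the regret to $[M,y+c]$. Call such a round a *lift by $c$*. Finitely many lifts take $R^1$ to $[n/N,m]$.

From a regret $[M,m]$ with $M>0$, choose $c$ with $0<c<1$ and

$$M=\frac{c\,n(2m+c)}{1-c}.\tag{3}$$

The right side increases continuously from $0$ to $\infty$. So $c$ is unique, increases with $M$, and tends to $1$ as $M\to\infty$. Now play two rounds.

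1. Lift by $c$, reaching $[M,m+c]$.
2. Give the estimate $[M,2m+c]$. By (3), the learner puts probability $c$ on the first action. The reward $[1,0]$ then yields immediate regret $[1-c,-c]$.

The regret is now $[M+1-c,m]$, so the pair of rounds can be repeated forever. Each repetition raises $M^2$ by at least $2M(1-c)=2cn(2m+c)$. This amount is positive and increases from one repetition to the next. Hence $M\to\infty$, $c\to1$, and the amount tends to $2n(2m+1)$.

Since a repetition takes two rounds and $R^{\mathrm{ext}}\ge M$,

$$\liminf_{T\to\infty}\frac{(R^{\mathrm{ext}})^2}{T}\ge n(2m+1)=n+2\sqrt n\,\epsilon=\frac{B^2}{T}.$$

Corollary 1(a) supplies the matching upper bound. $\square$

### Games

*Proof of Theorem 3.* We use the telescoping argument behind the performance difference lemma (Kakade and Langford 2002). Fix $\sigma_i'$ and a round $t$, and let $\tau=(\sigma_i',\sigma_{-i}^t)$.

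Along the path from the root to a leaf $z$, the increments $v_i^t(ha)-v_i^t(h)$ sum to $u_i(z)-u_i(\sigma^t)$. Take expectations under $\tau$. Moves by chance or the opponent contribute zero, since they have the same conditional distribution as under $\sigma^t$. A history $h\in I\in\mathcal I_i$ is reached with probability $\pi_i^{\sigma_i'}(I)\pi_{-i}^t(h)$. Therefore

$$\begin{aligned}
u_i(\tau)-u_i(\sigma^t)&=\sum_{I\in\mathcal I_i}\pi_i^{\sigma_i'}(I)\sum_a\sigma_i'(a|I)\sum_{h\in I}\pi_{-i}^t(h)\big(v_i^t(ha)-v_i^t(h)\big)\\
&=\sum_{I\in\mathcal I_i}\pi_i^{\sigma_i'}(I)\sum_a\sigma_i'(a|I)\,r_i^t(a|I).
\end{aligned}$$

Summing over $t$ and using $0\le\pi_i^{\sigma_i'}(I)\le1$ proves the first claim.

By perfect recall, the normalizer of $\bar\sigma_i(\cdot|I)$ equals the unnormalized weight of player $i$'s preceding action, or $T$ if there is none. The product along a path therefore telescopes to $\pi_i^{\bar\sigma}(z)=\frac1T\sum_t\pi_i^t(z)$. If a weight on the path vanishes, both sides are zero. Adding the two players' regret inequalities and using $u_2=-u_1$ now gives

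$$u_1(\sigma_1',\bar\sigma_2)-u_1(\bar\sigma_1,\sigma_2')\le(R_1^{\mathrm{ext}}+R_2^{\mathrm{ext}})/T$$

for all $\sigma_1'$ and $\sigma_2'$. Taking $\sigma_2'=\bar\sigma_2$ bounds the first player's gain from deviating, and taking $\sigma_1'=\bar\sigma_1$ bounds the second player's. $\square$

*Proof of Theorem 4.* By (2), any two entries of $u_i^t(\cdot|I)$ differ by at most $\sqrt L$. Corollary 1(a) then bounds each term of the sum in Theorem 3 by $B$, so

$$R_i^{\mathrm{ext}}\le|\mathcal I_i|B\le|\mathcal I_i|\sqrt{TNL}+|\mathcal I_i|\sqrt T\,\epsilon.$$

Now let $L\ge1/4$. If $T\ge|\mathcal I_i|^2$, the last term is at most $T\epsilon\le2T\sqrt L\,\epsilon$. Otherwise, the trivial bound $R_i^{\mathrm{ext}}\le T\sqrt L$ is already at most $|\mathcal I_i|\sqrt{TNL}$. $\square$
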